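\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\VW}{V_{\mathrm{WI}}}
\newcommand{\VG}{V_{\mathrm{GEE}}}

\begin{document}
\begin{frontmatter}

\title{The Exact Worst-Case Efficiency of Working Independence in Marginal Models for Clustered Failure Times with Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clustered failure times are commonly analyzed under working independence or by generalized estimating equations (GEE). We determine how much any regular estimator can gain from within-cluster dependence when events are rare. Consider a marginal model, such as the Cox or accelerated failure time model, for clusters of size $K$. The dependence is unspecified and may vary with the covariates, and censoring is independent given the covariates. Suppose that, given the covariates, each member fails during the study with probability at most $q$, and that, given also that member's outcome, some other member fails with probability at most $\rho<1$. For working independence estimators that are efficient with independent data, the worst-case efficiency relative to the semiparametric bound converges as $q\to0$. The limit is $1-\rho^2$ for pairs, an explicit two-piece function for triples, and $(1-\rho)/\{1+(K-3)\rho\}$ for $K\ge4$. We give explicit lower bounds for positive $q$, including $1-(\rho+q/2)^2$ for pairs. The limiting worst-case loss is thus quadratic in $\rho$ for pairs and linear for larger clusters, whereas GEE can recover only a quadratic amount. We also obtain bounds under sampling stratified by the number of events. Finally, for a fixed smooth copula with independent lower tails and for bounded, nondegenerate scores, working independence becomes fully efficient as $q\to0$, even if the copula is known. This conclusion fails under lower tail dependence.
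\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Epidemiological cohorts often record failure times in small clusters, such as teeth, eyes, twins or siblings, and often only a small fraction of the members fail. Such data are usually described by a marginal Cox or accelerated failure time (AFT) model. The simplest analysis, working independence (WI), fits the model as if all members were unrelated and then corrects the standard errors \cite{WLW,LWA,JLY}. Generalized estimating equations (GEE) \cite{LZ} try to do better by using the dependence. Chen, Tang, Chiou and Chen \cite{source} recently combined a Buckley--James GEE with stratified sampling and variable selection. In their simulations an exchangeable working correlation reduced the variance at 50\% censoring but not at 90\%, and they suggested that heavy censoring dilutes the dependence. An earlier study of the same type of equation found its advantage over the Gehan estimator to be larger under heavier censoring \cite{CKY}. These findings raise a basic question. When events are rare, how much information does WI leave unused?

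Efficiency comparisons for marginal models have mostly been made within a class of linear estimating equations. For uncensored data, the Kantorovich inequality bounds the loss of ordinary against generalized least squares \cite{BW}, and Mancl and Leroux \cite{ML} studied the corresponding comparison for GEE. For censored data, Cai and Prentice \cite{CP} and Gray and Li \cite{GL} evaluated weighted sums of marginal martingales under particular joint distributions. Such comparisons cannot tell whether a small gain is a property of the data or a limitation of the class of equations.

The proper benchmark is the semiparametric efficiency bound. An efficient estimator may use the history of one member to recover information lost through the censoring of another \cite{RR}, and need not be a sum of contributions from individual members. Under multivariate censoring the efficient influence function generally has no closed form, even for pairs without covariates \cite{vdL,QLR}. We know of no earlier sharp bound on the efficiency of WI against this benchmark.

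In this article we obtain such a bound. It involves the event probability $q$ and the \emph{recurrence risk} $\rho$, which is a uniform bound on the probability that another member fails, given the covariates and the outcome of one member. For $0<\rho<1$, put
\begin{equation}\label{eK}
e_K(\rho)=\begin{cases}
1-\rho^2, & K=2,\\[2pt]
1-\rho, & K=3,\ \rho\le 1/4,\\[2pt]
24(1-\rho)(1+2\rho)/(5+4\rho)^2, & K=3,\ \rho>1/4,\\[2pt]
(1-\rho)/\{1+(K-3)\rho\}, & K\ge4 .
\end{cases}
\end{equation}
Consider a marginal model with unspecified dependence and conditionally independent censoring, and a WI estimator that would be efficient for independent members. We prove that its efficiency is at least $\{1-(K+4)q\}e_K(\rho)$. The constant $e_K(\rho)$ cannot be improved for any $K$ or $\rho$, even in Cox and AFT models with one covariate. The bound needs no smoothness of the joint law and no further condition on the censoring law.

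Formula \eqref{eK} separates pairs from larger clusters. For pairs the worst loss is $\rho^2$. For $K\ge3$ it is $(K-2)\rho+O(\rho^2)$, because two observed events can identify a high-risk cluster and so predict its censored members. As $q\to0$, GEE can reduce the variance only by a fraction $O(\rho^2)$, so no working correlation recovers this first-order loss. We also treat stratified sampling, and we show that the dilution suggested in \cite{source} depends on the lower tail of the copula.

Section~\ref{sec:2} defines the estimators and the efficiency bound. Section~\ref{sec:3} states the results, Section~\ref{sec:4} interprets them, and Section~\ref{sec:5} discusses their limits. All proofs are in the Appendix.

\section{Marginal models and working independence}\label{sec:2}

We observe $n$ independent and identically distributed clusters of size $K\ge2$, and omit the cluster index. Let $T=(T_1,\dots,T_K)$ and $C=(C_1,\dots,C_K)$ be the log failure and censoring times, and let $X$ collect all covariates of the cluster. The data are $O=(X,Y,\Delta)$, where $Y_k=\min(T_k,C_k)$ and $\Delta_k=\one\{T_k\le C_k\}$. Follow-up ends by a finite time $\tau_k(X)$, so that $-\infty\le C_k\le\tau_k(X)$. The value $-\infty$ represents loss at entry. We assume that $T$ and $C$ are independent given $X$.

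A \emph{marginal model} restricts the conditional laws $F_k(\cdot\mid X)$ of the $T_k$ and admits every joint law with these margins. Examples are the Cox model and the AFT model
\[
T_k=X_k\beta+\varepsilon_k,\qquad \varepsilon_k\mid X\sim F,\qquad k=1,\dots,K,
\]
with $F$ unspecified. Since later failures are never seen, we recode $T_k$ as $\infty$ when $T_k>\tau_k(X)$. Every coupling of the recoded margins remains admissible, because the unseen failure times can be drawn separately from their marginal conditional laws. Write
\[
B=\{k:T_k<\infty\},\qquad A=\{k:\Delta_k=1\}\subseteq B
\]
for the members who fail during the study and those who are seen to fail.

Let $\cH$ be the space of vectors $\alpha=(\alpha_1,\dots,\alpha_K)$ of square-integrable functions $\alpha_k(T_k,X)$ with $\E(\alpha_k\mid X)=0$. Define
\[
S_k(\alpha)=\E(\alpha_k\mid X,Y_k,\Delta_k),\quad S(\alpha)=\sum_kS_k(\alpha),\quad
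J(\alpha,\alpha')=\sum_k\E\{S_k(\alpha)S_k(\alpha')\},\quad V(\alpha)=\E S(\alpha)^2,
\]
and $J(\alpha)=J(\alpha,\alpha)$. If $\alpha$ is a vector of marginal scores, then $S(\alpha)$ is the score of the independence likelihood, $J(\alpha)$ is its information under independence, and $V(\alpha)$ is its actual variance.

Let $\theta$ be a real parameter of the margins, such as a linear combination of regression coefficients. Let $\cA\subseteq\cH$ be the tangent space of the model for the margins. Thus $\cA$ is linear, and each $\alpha\in\cA$ is the score of a path that is differentiable in quadratic mean and along which $\theta$ has derivative $\dot\theta(\alpha)$. For the Cox and AFT models, $\cA$ is generated by $\beta$ and the baseline hazard. We assume that
\[
\dot\theta(\alpha)=J(h,\alpha),\qquad\alpha\in\cA,
\]
for some $h$ in the $J$-completion of $\cA$ with $J(h)>0$. This says that $\theta$ has efficient influence function $S(h)$ when the members are independent. The maps $S_k$, $J$ and $V$ extend to completions by continuity.

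By a \emph{WI estimator} we mean one with influence function $S(h)$. Its asymptotic variance is $\VW=V(h)$. Under the usual conditions, examples are the independence partial likelihood estimator \cite{WLW,LWA}, the pooled Kaplan--Meier estimator without covariates \cite{YW}, and the AFT rank estimator with the efficient weight \cite{JLY}.

An estimator is of \emph{GEE type} if its influence function is $S(g)$, where $g$ lies in the $J$-completion of $\cH$ and $J(g,\cdot)=\dot\theta$ on $\cA$. For continuous margins, $S(g)$ is a sum of integrals against the marginal martingales, with arbitrary integrands depending on time and $X$. The full-cohort equations of \cite{CKY,CP,GL} lead to this form. Let $\VG\le\VW$ be the infimum of $V(g)$ over this class.

The joint scores with marginal scores $\alpha$ form the set
\[
\cL(\alpha)=\{s\in L^2(T,X):\E(s\mid T_k,X)=\alpha_k\ \text{for all }k\}.
\]
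With $\Pi s=\E(s\mid O)$, the semiparametric efficiency bound is
\begin{equation}\label{bound}
V_*=\sup_{\alpha\in\cA}\frac{\dot\theta(\alpha)^2}{I(\alpha)},\qquad I(\alpha)=\inf_{s\in\cL(\alpha)}\E(\Pi s)^2 ,
\end{equation}
where $0/0=0$. Under the conditions of Theorem~\ref{th1}, Lemma~\ref{lem:path} shows that every such $s$ is the score of a submodel. Hence no regular estimator has asymptotic variance below $V_*$, by the convolution theorem \cite[Theorem 25.20]{vdV}. The bound is the same whether or not the law of $(X,C)$ is known, because scores for that law are orthogonal to every $\Pi s$; see \eqref{car}. Since $\E\{S(g)\Pi s\}=J(g,\alpha)$, we have $V_*\le\VG\le\VW$.

\section{Efficiency of working independence}\label{sec:3}

\subsection{The exact worst case}

We use the following conditions, each required almost surely and for every $k$.
\begin{description}
\item[C1] $T$ and $C$ are independent given $X$, and $C_k\le\tau_k(X)$.
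\item[C2] $\Pr(k\in B\mid X)\le q$, where $0<q<1$.
\item[C3] $\Pr(B\setminus\{k\}\ne\emptyset\mid T_k,X)\le\rho$, where $0<\rho<1$.
\end{description}
Condition C1 allows the censoring times to depend on each other and on the covariates in any way. Condition C3 covers the case $T_k=\infty$ as well. For twins and finite $T_k$, it bounds the concordance rate at every age of onset. Whenever we let $q\to0$, we compare asymptotic variances, so the limit in $n$ is taken first.

\begin{theorem}\label{th1}
Under C1--C3, for every marginal model and every parameter $\theta$ as in Section~\ref{sec:2},
\begin{equation}\label{main}
V_*/\VW\ge\{1-(K+4)q\}\,e_K(\rho).
\end{equation}
For $K=2$, moreover,
\begin{equation}\label{pair}
\frac{V_*}{\VW}\ge\frac{4(1-\rho^2)(1+q)}{(2+q+q\rho)^2}\ge1-\Big(\rho+\frac q2\Big)^2 .
\end{equation}
\end{theorem}

The proof does not solve for the efficient score. For $K\ge3$ we construct a joint score with the required margins, and bound its information by an inequality for random subsets. For pairs we represent the least favorable score as the conditional expectation of a function that is additive given the censoring times. This reduces the problem to the Kantorovich inequality.

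\begin{theorem}\label{th2}
Fix $K\ge2$ and $0<\rho<1$. There is a sequence of distributions satisfying C1--C3 with this $\rho$ and with $q\to0$, each following both the Cox and the AFT model with one covariate, such that $V_*/\VW\to e_K(\rho)$ for $\theta=\beta$. Unless $K=3$ and $\rho>1/4$, the same sequence has $\VG/\VW\to1$.
\end{theorem}

For every $q$, the infimum of $V_*/\VW$ under C1--C3 therefore lies between $\{1-(K+4)q\}e_K(\rho)$ and $e_K(\rho)$. Outside the excepted case, the best GEE has the same limiting worst-case efficiency as WI, even if it is chosen with knowledge of the true distribution. The next result describes GEE at every distribution.

\begin{proposition}\label{prop}
Assume C1--C3.\\
(1) For fixed $K$ and $\rho$, uniformly over models and parameters as $q\to0$,
\begin{equation}\label{gee}
\frac{\VG}{\VW}\ge1-\Big\{\frac{K\rho}{2+(K-2)\rho}\Big\}^2-o(1).
\end{equation}
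(2) An estimator of GEE type with influence function $S(g)$ satisfies
\[
\frac{V_*}{V(g)}\ge\{1-(K+2)q\}\,\frac{1-\rho}{1+(K-1)\rho}\,\frac{J(h)}{J(g)} .
\]
\end{proposition}

Part (1) is the analogue of the least squares bound in \cite{BW}. In part (2), $J(h)/J(g)$ is the efficiency of the same influence function under independence. This part covers Gehan and Buckley--James weights, which can be inefficient even for independent data.

\subsection{Stratified sampling}

As in the simulations of \cite{source}, stratify the clusters by the number $|A|$ of observed events. Clusters are sampled independently, with known probability $\pi_j>0$ in stratum $j$. For an unsampled cluster only the stratum is recorded. The weighted WI estimator has variance $\VW^\pi=\E\{S(h)^2/\pi_{|A|}\}$. Let $V_*^\pi$ be the bound \eqref{bound} for this experiment, in which $\E(\Pi s)^2$ is replaced by
\begin{equation}\label{infopi}
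\E\{\pi_{|A|}(\Pi s)^2\}+\E\big[(1-\pi_{|A|})\{\E(s\mid |A|)\}^2\big].
\end{equation}

\begin{theorem}\label{th3}
Assume C1--C3. The following hold with a constant $c$ depending only on $K$ and $\pi_0,\dots,\pi_K$.\\
(1) If $\pi_1=\dots=\pi_K=1$, then $V_*^\pi/\VW^\pi\ge(1-cq)e_K(\rho)$, and $e_K(\rho)$ cannot be improved.\\
(2) Suppose that the margins are continuous and that $h$ is $J$-orthogonal to the score for multiplying all hazards by a common constant. Then
\[
\frac{V_*^\pi}{\VW^\pi}\ge(1-cq)\,\frac{1-\rho}{1-\rho+\rho w},\qquad w=\max_{1\le j\le K}\frac{j\pi_1}{\pi_j}.
\]
\end{theorem}

The orthogonality in part (2) holds for the regression coefficients of the Cox and AFT models, because the baseline hazard is unspecified.

\subsection{When heavy censoring dilutes the dependence}

Now let the margins be continuous, and let the original failure times have one fixed copula for all values of $X$. This includes the AFT model of \cite{source}, in which the error vector has the same law in all clusters. Let $U=(U_1,\dots,U_K)$ have this copula, and write $\chi_{kl}=\lim_{u\downarrow0}\Pr(U_k\le u,U_l\le u)/u$ for its lower tail dependence coefficients. We consider a sequence of distributions with $q\to0$ and replace C3 by two conditions.
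\begin{description}
\item[C4] For a fixed $c_0$, $h$ is a $J$-limit of scores $\alpha\in\cA$ with $\max_k\|\alpha_k\|_\infty^2\le c_0J(h)/q$. Each is the derivative, in the supremum norm, of the marginal likelihood ratios along a path in the model.
\item[C5] The copula has a positive, continuously differentiable density $\mathsf c$ on $(0,1)^K$, and $\chi_{kl}=0$ for all $k\ne l$. For each $k$, $\E[\{U_k\,\partial_k\log\mathsf c(U)\}^2\mid U_k\le u]\to0$ as $u\downarrow0$.
\end{description}
Condition C4 holds for regression coefficients in the Cox model, and in the AFT model with logistic or minimum extreme value errors, if the covariates are uniformly bounded and the smallest eigenvalue of the efficient information under independence is at least a constant times $q$. Section~\ref{sec:4} verifies C5 for two standard families.

\begin{theorem}\label{th4}
(1) Under C1, C2, C4 and C5, every regular estimator has asymptotic variance at least $\{1-o(1)\}\VW$ as $q\to0$, even if the copula and the law of $(X,C)$ are known.\\
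(2) If instead $\chi_{kl}=\chi>0$ for some $k\neq l$, there is a sequence of Cox and AFT distributions with this copula, satisfying C1, C2 and C4 with $q\to0$, for which $\limsup\VG/\VW\le1-\chi^2$.
\end{theorem}

Part (2) uses the elementary fact that the correlation of two rare event indicators tends to the tail dependence coefficient. See \cite{Noonan} for its role in design effects.

\section{Practical implications}\label{sec:4}

\subsection{Size of the loss}

Table~\ref{tab} evaluates the limiting bounds. At a recurrence risk of 10\%, WI is at least 99\% efficient for pairs. For clusters of four it can lose 18\%, while GEE can reduce its variance by only about 3\%.

\begin{table}[ht]
\centering
\caption{Limits as $q\to0$ of the lower bounds \eqref{main} and \eqref{gee} on the efficiency of WI.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{Against all regular estimators}&\multicolumn{3}{c}{Against GEE}\\
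\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$\rho$&$K=2$&$K=3$&$K=4$&$K=2$&$K=3$&$K=4$\\
\midrule
0.10&0.990&0.900&0.818&0.990&0.980&0.967\\
0.25&0.938&0.750&0.600&0.938&0.889&0.840\\
0.50&0.750&0.490&0.333&0.750&0.640&0.556\\
\bottomrule
\end{tabular}
\end{table}

Suppose that the members are independent given $X$ and a multiplicative frailty $Z$, which is independent of $X$ with mean one and variance $v$. Let their cumulative hazards at the end of the study be at most $ZL$. Conditioning on $T_k$ tilts the law of $Z$, or its size-biased version, by a decreasing function, so $\E(Z\mid T_k,X)\le1+v$. We may therefore take $q=L$ and $\rho=(K-1)(1+v)L$ when this is below one. For pairs with $v=1$ and $L=0.1$, \eqref{pair} guarantees an efficiency above 93\% under every censoring law satisfying C1.

The sampling probabilities $(0.1,0.2,0.3,0.6)$ of \cite{source} give $w=4/3$ in Theorem~\ref{th3}. Sampling clusters with events in proportion to their number of events gives $w=1$, and so a limiting efficiency of at least $1-\rho$ for every $K$.

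\subsection{The role of the copula}

Every Gaussian copula with nonsingular correlation matrix $\Sigma$ satisfies C5. Its tail independence is classical \cite{Sibuya}. With $z_k=\Phi^{-1}(U_k)$,
\[
U_k\,\partial_k\log\mathsf c(U)=\frac{\Phi(z_k)}{\Phi'(z_k)}\{z_k-(\Sigma^{-1}z)_k\}.
\]
The first factor is at most $1/|z_k|$ for $z_k<0$, and the second is normal and independent of $z_k$.

The gamma frailty copula, which is the Clayton copula applied to survival functions, also satisfies C5. Its density is proportional to $\prod_k(1-u_k)^{-v-1}\{\sum_l(1-u_l)^{-v}-K+1\}^{-K-1/v}$. Hence $\partial_k\log\mathsf c$ is bounded on $\{u_k\le1/2\}$, and the bivariate densities are bounded near the origin.

In contrast, the Clayton copula applied to distribution functions has $\chi=2^{-1/v}$. At Kendall's tau $0.6$ we have $v=3$, and Theorem~\ref{th4}(2) gives a design in which the limiting efficiency of WI is at most $1-2^{-2/3}\approx0.37$. Two copulas with the same Kendall's tau thus give opposite answers. If the Clayton copula of \cite{source} is applied to distribution functions, the rarity of events alone does not account for the absence of a gain there.

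\section{Discussion}\label{sec:5}

For rare events in small clusters, the recurrence risk determines the worst-case cost of ignoring the dependence. The bounds also bear on variable selection. A procedure with the oracle property has the limiting law of the corresponding fit to the true submodel, and the theorems apply to that submodel.

Theorems~\ref{th1}--\ref{th3} concern the marginal model, in which the dependence may vary with the covariates. Assuming a common error vector law can supply more information, and for that smaller model we have proved only the limiting result of Theorem~\ref{th4}. Condition C3 is uniform in time and covariates. It fails for positively correlated Gaussian copulas, which is why Theorem~\ref{th4} has separate conditions. We have not determined the exact worst case at a fixed positive $q$, and we do not claim that Theorem~\ref{th3}(2) is sharp. Large clusters with many events would require a different argument.

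\section*{Appendix}

We write $\E[Z;\mathcal E]=\E(Z\one_{\mathcal E})$ and $a(A)=\sum_{k\in A}a_k$ for any vector $a$. For $\alpha\in\cH$, abbreviate $S=S(\alpha)$, $J=J(\alpha)$, $V=V(\alpha)$ and $I=I(\alpha)$, and put
\[
N=\E\sum_{k\in A}\alpha_k^2,\quad N_2=\E\Big[\sum_{k\in A}\alpha_k^2;|A|\ge2\Big],\quad W=\E\,\alpha(A)^2,\quad\eta=\frac q{1-q},\quad\kappa=1+(K-1)\rho .
\]
Under C1, the conditional law of $T$ given $(O,C)$ depends only on $O$. Hence, whenever $s=s(T,X)$ has $\E(s\mid X)=0$,
\begin{equation}\label{car}
\Pi s=\E(s\mid O,C),\qquad\E(\Pi s\mid X,C)=0 .
\end{equation}
On $\{A=\emptyset\}$, $\Pi s$ is a function of $(X,C)$, and C2 gives $\Pr(A\ne\emptyset\mid X,C)\le Kq$. If $Kq<1$, then \eqref{car} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{empty}
\E[(\Pi s)^2;A=\emptyset]\le\frac{Kq}{1-Kq}\,I_+(s),\qquad\text{where } I_+(s)=\E[(\Pi s)^2;A\ne\emptyset].
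\end{equation}
We also use the following consequence of the Kantorovich and Cauchy--Schwarz inequalities. If a quadratic form $Q$ satisfies $m\langle x,x\rangle\le Q(x)\le M\langle x,x\rangle$ on an inner product space, with $m>0$, then
\begin{equation}\label{kant}
\langle x,y\rangle^2Q(y)\le\frac{(M+m)^2}{4Mm}\,Q(x)\langle y,y\rangle^2 .
\end{equation}

\begin{lemma}\label{lem:path}
Assume C3. Let $\alpha$ be the score of a path of margins $F_{k,\delta}$, and let $s\in\cL(\alpha)$. There is a path of joint laws with margins $F_{k,\delta}$ that is differentiable in quadratic mean with score $s$.
\end{lemma}

\begin{lemma}\label{lem:mom}
Under C1 and C2, $N\le J\le(1+\eta)N$, and $\zeta=\alpha(A)-S$ satisfies
\[
\E\zeta^2\le KqN/(1-q)^2,\qquad\E[\zeta^2;A\ne\emptyset]\le K^2\eta^2N.
\]
If C3 also holds, then $N_2\le\rho N$, $(1-\rho)N\le W\le\kappa N$, and $V^{1/2}\le W^{1/2}+\eta(\kappa N)^{1/2}$.
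\end{lemma}

\begin{lemma}\label{lem:lift}
Assume C1--C3. Let $\alpha\in\cH$, and let $\sigma\in L^2(T,X)$ vanish on $\{|B|\le1\}$. There is $s\in\cL(\alpha)$, equal to $\sigma$ on $\{|B|\ge2\}$, such that
\[
(1-\rho)I_+(s)\le N-D,\qquad D=\E\big[2\sigma\alpha(A)-(1-\rho+\rho|A|)\sigma^2;\,|A|\ge2\big].
\]
\end{lemma}

\begin{lemma}\label{lem:set}
Let $A$ be a random subset of $\{1,\dots,K\}$ with $|A|\ge2$, and let $a\in\mathbb R^K$ be fixed. Put $\mu=\E\,a(A)$ and $\nu=\E|A|$. Then
\[
\E\,a(A)^2-(K-2)\,\E\sum_{k\in A}a_k^2\le2\mu^2/\nu .
\]
If $K=3$, the right side may be replaced by $2\mu^2/3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $P$ be the true law of $T$ given $X$. Applying C3 to two different members gives $P(B=\emptyset)\ge(1-\rho)^2$. Choose $s_\delta\to s$ in $L^2$ with $\E(s_\delta\mid X)=0$ and $\delta\|s_\delta\|_\infty\to0$. The path $Q_\delta=(1+\delta s_\delta)P$ has score $s$, and its margins $G_k$ have scores $\alpha_k$. Let $H$ be the sum over $k$ of the squared Hellinger distances between $G_k$ and $F_{k,\delta}$, given $X$. Then $\E H=o(\delta^2)$. It suffices to correct the margins, for each $X$, at a squared Hellinger cost $O(H)$, with constants depending only on $K$ and $\rho$.

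For small $\delta$ we have $Q_\delta(B=\emptyset)\ge(1-\rho)^2/2$, and $g_k(t)=Q_\delta(B=\{k\}\mid T_k=t)\ge\lambda$ for finite $t$, where $\lambda=(1-\rho)/3$. Let $r_k$ be the density of the absolutely continuous part of $F_{k,\delta}$ with respect to $G_k$. Put $E_k=\{t<\infty:r_k(t)<1-\lambda/2\}$, so that $G_k(E_k)=O(H)$. Delete all mass on $\{|B|\ge2,\ T_k\in E_k\text{ for some }k\}$. This mass is $O(H)$. Let $d_k$ be the $G_k$-density of its $k$th margin.

On $\{B=\{k\}\}$, replace the density $g_k$ by $g_k+r_k-1+d_k$, and add the singular part of $F_{k,\delta}$ on finite times, which has mass $O(H)$. The new density equals $r_k$ on $E_k$ and is positive elsewhere. The squared change in its square root is at most $1$ on $E_k$, and at most $2d_k+O\{(r_k^{1/2}-1)^2\}$ elsewhere. The cost is again $O(H)$, and all margins are now correct on finite times.

Put the remaining mass on $\{B=\emptyset\}$. The mass there changes by $O(H^{1/2})$, so it stays positive, at cost $O(H)$, when $H$ is below a fixed threshold. Above that threshold, use the product of the $F_{k,\delta}$, whose cost is bounded and hence $O(H)$.
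\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Put $q_k=\Pr(k\in A\mid X,C)\le q$ and $\gamma_k=\E(\alpha_k\Delta_k\mid X,C)/(1-q_k)$. Then $S_k=\alpha_k$ for $k\in A$, and $S_k=-\gamma_k$ otherwise. By Cauchy--Schwarz,
\[
\gamma_k^2\le q_k\,\E(\alpha_k^2\Delta_k\mid X,C)/(1-q_k)^2 .
\]
Since $J=N+\sum_k\E(1-q_k)\gamma_k^2$ and $\zeta^2=(\sum_{k\notin A}\gamma_k)^2\le K\sum_k\gamma_k^2$, the first assertions follow.

On $\{k\in A\}$, C1 and C3 give $\Pr(|A|\ge2\mid T_k,X,C)\le\rho$ and $\E(|A|\mid T_k,X,C)\le\kappa$. Thus $N_2\le\rho N$ and $W\ge N-N_2\ge(1-\rho)N$. The inequality $a(A)^2\le|A|\sum_{k\in A}a_k^2$ gives $W\le\kappa N$ and $\E\gamma(A)^2\le\kappa\eta^2N$. Finally, $S$ equals $\alpha(A)+\gamma(A)$ minus its conditional mean given $(X,C)$, so $V\le\E\{\alpha(A)+\gamma(A)\}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Set $s=\sigma$ on $\{|B|\ge2\}$ and
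\[
s=\frac{\alpha_k-\E(\sigma\mid T_k,X)}{\Pr(B=\{k\}\mid T_k,X)}\quad\text{on }\{B=\{k\}\}.
\]
On $\{B=\emptyset\}$, let $s$ be the function of $X$ that makes $\E(s\mid X)=0$. By C3, $s\in L^2$. The identity $\E(s\mid T_k,X)=\alpha_k$ holds for finite $T_k$ by construction, and for $T_k=\infty$ because both sides are centered.

On $\{k\in A\}$, let $\E_k$ denote expectation given $(T_k,X,C)$. Put $r=\E_k\one\{|A|\ge2\}\le\rho$ and $m=\E_k[\sigma;|A|\ge2]$. By \eqref{car}, $\Pi s=(\alpha_k-m)/(1-r)$ on $\{A=\{k\}\}$, so
\[
\E[(\Pi s)^2;A=\{k\}]=\E[(\alpha_k-m)^2/(1-r);\,k\in A].
\]
Write
\[
\alpha_k-m=(1-r/\rho)\alpha_k+\rho^{-1}\E_k[\alpha_k-\rho\sigma;|A|\ge2],\qquad
1-r=(1-r/\rho)+\rho^{-1}\E_k[1-\rho;|A|\ge2].
\]
The Cauchy--Schwarz inequality then gives
\[
\frac{(\alpha_k-m)^2}{1-r}\le\Big(1-\frac r\rho\Big)\alpha_k^2+\frac{\E_k[(\alpha_k-\rho\sigma)^2;|A|\ge2]}{\rho(1-\rho)}
=\alpha_k^2+\frac{\E_k[\alpha_k^2-2\alpha_k\sigma+\rho\sigma^2;|A|\ge2]}{1-\rho}.
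\]
Sum over $k$, and add the bound $\E[(\Pi s)^2;|A|\ge2]\le\E[\sigma^2;|A|\ge2]$. We obtain $I_+(s)\le N+(N_2-D)/(1-\rho)$, and $N_2\le\rho N$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:set}]
Let $p_k=\Pr(k\in A)$ and $n_a=\sum_kp_ka_k^2$. The standard deviation of $a(A)$ is at most $\sum_k|a_k|\{p_k(1-p_k)\}^{1/2}\le\{n_a(K-\nu)\}^{1/2}$. Also $\mu^2\le\nu n_a$ and $\nu\ge2$. Hence
\[
\E\,a(A)^2-(K-2)n_a\le\mu^2-(\nu-2)n_a\le2\mu^2/\nu .
\]

For $K=3$ we may assume by continuity that all $p_k>0$. Put $y_k=p_ka_k$ and $o_k=(1-p_k)/p_k$. The events $\{k\notin A\}$ are disjoint, so $\Pr(k,l\in A)=p_kp_l(1-o_ko_l)$ for $k\ne l$. Disjointness also gives $\sum_ko_k/(1+o_k)\le1$, which is equivalent to $\sum_{k<l}o_ko_l+2o_1o_2o_3\le1$. Let $R=\sum_k(y_k-\mu/3)^2$. Then $R\ge(y_k-y_l)^2/2\ge-2y_ky_l$, and therefore
\[
\tfrac23\mu^2-\{\E\,a(A)^2-n_a\}=R+2\sum_{k<l}o_ko_ly_ky_l\ge R\Big(1-\sum_{k<l}o_ko_l\Big)\ge0 .\qedhere
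\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th1}}]
Let $e>0$ be one of the asserted lower bounds. It suffices to prove
\begin{equation}\label{core}
e\,I(\alpha)V(\alpha)\le J(\alpha)^2\qquad\text{for all }\alpha\in\cH.
\end{equation}
Indeed, \eqref{bound} then gives $V_*\ge eJ(h,\alpha)^2V(\alpha)/J(\alpha)^2$ for $\alpha\in\cA$ close to $h$, and we let $\alpha\to h$.

\emph{The case $K\ge3$.} We may assume $(K+4)q<1$. Let $\mu$ and $\nu$ be the conditional means of $\alpha(A)$ and $|A|$ given $(T,X)$ and the event $\{|A|\ge2\}$. Take $\sigma=\mu/(1-\rho+\rho\nu)$ where this event has positive conditional probability, and $\sigma=0$ elsewhere. Then $|\sigma|\le\sum_k|\alpha_k|$, and Lemma~\ref{lem:lift} gives a score $s$ with
\[
D=\E[\mu^2/(1-\rho+\rho\nu);|A|\ge2]\ge0 .
\]
Put $c_K=1/(1+\rho)$ for $K\ge4$ and $c_3=3/(2+4\rho)$. Since $2\le\nu\le K$, the quantity $1/(1-\rho+\rho\nu)$ is at least $2c_K/\nu$ for $K\ge4$, and at least $2c_3/3$ for $K=3$. Applying Lemma~\ref{lem:set} conditionally, we get
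\[
\E[\alpha(A)^2;|A|\ge2]\le(K-2)N_2+z,\qquad z=D/c_K .
\]
Let $b=1+(K-3)\rho$. Then $W\le N+(K-3)N_2+z\le bN+z$, and so
\[
(1-\rho)\,W I_+(s)\le(bN+z)(N-c_Kz).
\]
If $K\ge4$, or if $K=3$ and $\rho\le1/4$, then $bc_K\ge1$ and the right side is at most $bN^2$. In the remaining case $b=1$, and its maximum over $z$ is $(1+c_3)^2N^2/(4c_3)$. In all cases $WI_+(s)\le N^2/e_K(\rho)$.

We also have $I_+(s)\le N/(1-\rho)$ and $\kappa/(1-\rho)\le3b/(1-\rho)\le3/e_K(\rho)$. Lemma~\ref{lem:mom} now gives $VI_+(s)\le(1+2\eta)^2J^2/e_K(\rho)$, and \eqref{empty} gives $I\le I_+(s)/(1-Kq)$. Since $(1-Kq)/(1+2\eta)^2\ge1-(K+4)q$, \eqref{core} follows.

\emph{The case $K=2$.} The set $\cL(\alpha)$ is nonempty by Lemma~\ref{lem:lift}. Let $\varphi$ be the element of least norm in the closure of $\Pi\cL(\alpha)$. Then $\E\varphi^2=I$, $\E(\varphi\mid X,C)=0$, and $\E(\varphi s)=I$ for every $s\in\cL(\alpha)$. In particular $\bar\varphi=\E(\varphi\mid T,X)$ is orthogonal to $\cL(0)$. As in models with known margins \cite{BRW}, this means that $\bar\varphi$ lies in the closure of the additive functions $f_1(T_1,X)+f_2(T_2,X)$.

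For a function $f$ of $(T,X,C)$, suppress the last two arguments and put
\[
f^\circ(T_1,T_2)=f(T_1,\infty)+f(\infty,T_2)-f(\infty,\infty).
\]
By C3, the laws of $(T_1,\infty)$, $(\infty,T_2)$ and $(\infty,\infty)$ given $X$ are each at most $(1-\rho)^{-2}$ times that of $T$. Thus $f\mapsto f^\circ$ is a bounded operator on $L^2$. It fixes additive functions and commutes with averaging over $C$, so $\E(\varphi^\circ\mid T,X)=\bar\varphi$.

If member $k$ is censored, replacing $T_k$ by $\infty$ does not change $O$. Hence $\varphi^\circ=\varphi$ off the event $\{|A|=2\}$. On that event, observing $O$ amounts to observing $(T,X)$. Because $\E(\varphi^\circ-\varphi\mid T,X)=0$, it follows that $\E(\varphi^\circ\mid O)=\varphi$. Clearly $S^\circ=S$.

For $\psi$ in the span of $\varphi$ and $S$, write $\psi^\circ=\E(\psi^\circ\mid X,C)+\psi_1+\psi_2$, where $\psi_k$ is a function of $(Y_k,\Delta_k,X,C)$ that is centered given $(X,C)$. Define $\langle\psi,\psi'\rangle=\sum_k\E\psi_k\psi_k'$. Then $\langle S,S\rangle=J$, and for $s\in\cL(\alpha)$,
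\[
\langle\varphi,S\rangle=\sum_k\E(\varphi_k\alpha_k)=\E(\varphi^\circ s)=\E(\bar\varphi s)=I .
\]
We claim that
\begin{equation}\label{sandwich}
\frac{1-\rho}{1+q}\langle\psi,\psi\rangle\le\E\psi^2\le(1+\rho)\langle\psi,\psi\rangle .
\end{equation}

For the upper bound, $\E\psi^2=\E(\psi\psi^\circ)=\E\{\psi(\psi_1+\psi_2)\}$, so $\E\psi^2\le\E(\psi_1+\psi_2)^2$. It remains to show that the maximal correlation of $T_1$ and $T_2$ given $X$ is at most $\rho$. Fix $X$ and let $Pf=\E\{f(T_2)\mid T_1\}$. The kernels of $P$ and its adjoint $P^*$ put mass at least $1-\rho$ on $\infty$, so each contracts oscillations by the factor $\rho$. For bounded centered $f$ with $\|f\|_2=1$, the spectral theorem and Jensen's inequality give
\[
\|Pf\|_2^{2j}\le\|(P^*P)^jf\|_2\le\rho^{2j}\operatorname{osc}(f).
\]
Letting $j\to\infty$ yields $\|Pf\|_2\le\rho$, and bounded functions are dense.

For the lower bound, condition on $(X,C)$. Put $f_1=\psi(T_1,\infty)$, $f_2=\psi(\infty,T_2)$, $f_0=\psi(\infty,\infty)$ and $q_k=\Pr(k\in A)$. Then $\psi_k=f_k-\E f_k$, and $f_k=f_0$ when $k\notin A$. Discarding the event $\{|A|=2\}$ and using C3,
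\[
\E\psi^2\ge(1-\rho)\sum_{k=1}^2\big\{\E[f_k^2;k\in A]+\tfrac12(1-q_k)f_0^2\big\}.
\]
With $\bar f_k=\E(f_k\mid k\in A)$, we have $\E\psi_k^2=\E[(f_k-\bar f_k)^2;k\in A]+q_k(1-q_k)(\bar f_k-f_0)^2$. By Cauchy--Schwarz, the last term is at most $(1+q_k)\{q_k\bar f_k^2+\frac12(1-q_k)f_0^2\}$. So $\E\psi_k^2$ is at most $1+q$ times the $k$th expression in braces in the display. This proves \eqref{sandwich}.

Apply \eqref{kant} with $Q(\psi)=\E\psi^2$, $x=\varphi$ and $y=S$. It gives \eqref{core} with
\[
e=\frac{4(1-\rho^2)(1+q)}{(2+q+q\rho)^2}=1-\Big\{\rho+\frac{q(1-\rho^2)}{2+q+q\rho}\Big\}^2 .
\]
This proves \eqref{pair}. Since $e\ge(1-\rho^2)/(1+q)$, it also proves \eqref{main} for $K=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th2}}]
Take $\beta=0$ and cumulative hazard $\Lambda(t)=e^t$ for every member, and choose a common $\tau$ with failure probability $q$. At this distribution the Cox and AFT models have the same tangent space. It consists of the perturbations $aX_k+f(t)$ of the log hazard, with $\dot\theta=\pm a$ according to the model.

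Independently of $X$, let $B=\{1,\dots,K\}$ with probability $\rho q$, let $B=\{k\}$ with probability $(1-\rho)q$ for each $k$, and let $B=\emptyset$ otherwise. Given $B$, draw its failure times independently from the marginal law conditioned on $(-\infty,\tau]$. Then C2 and C3 hold for small $q$.

Put $d=1$ if $K=2$ and $d=K-2$ otherwise, and let $b=1+(d-1)\rho$. Call the first $d$ members targets and the others sentinels. Let $Z$ be a random sign and $R$ a Bernoulli variable with mean $p$, independent of each other and of $T$. Targets have $X_k=Z$. They are followed to $\tau$ if $R=1$ and are lost at entry if $R=0$. Sentinels have $X_k=0$ and are followed to $\tau$. In the limits below, first $q\to0$ and then $p\to0$; a diagonal sequence gives the theorem.

Let $M_k=\Delta_k-\Lambda(Y_k)=\Delta_k+O(q)$, $\Gamma=\sum_kX_kM_k$ and $J_0=\E\sum_kX_k^2\Delta_k=pqd$. By the symmetry of $Z$, $\Gamma$ is orthogonal to the baseline directions in the sense of $J$. Hence $S(h)=\pm\Gamma/J_0$ and $J_0\VW=\E\Gamma^2/J_0\to b$.

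Define the augmented score
\[
\varphi=\Gamma-\ell\,Z(R-p)\,\one\{\text{all sentinels fail by }\tau\},
\]
where $\ell=\rho$ if $K=2$ and $\ell=d$ otherwise. The added term is observable and has mean zero given $(T,X)$. Therefore $\E(\varphi\,\Pi s)=\pm J_0\dot\theta(\alpha)$ for $\alpha\in\cA$ and $s\in\cL(\alpha)$, and $V_*\le\E\varphi^2/J_0^2$.

For $K\ge3$, we have $\varphi=Zpd+O(q)$ when all members fail, so
\[
\E\varphi^2=(1-\rho)pqd+\rho qp^2d^2+O(q^2).
\]
Thus $\limsup V_*/\VW\le(1-\rho)/b$. For $K=2$, the failure of the target alone, of the sentinel alone, and of both give
\[
\E\varphi^2/J_0\to(1-\rho)+(1-\rho)\rho^2+\rho(1-\rho)^2=1-\rho^2 .
\]
With Theorem~\ref{th1}, this proves the first assertion unless $K=3$ and $\rho>1/4$.

For the second assertion, let $S(g)$ be of GEE type in this design, and put $G=\sum_{k\le d}g_k(T_k,X)$. Then $S(g)$ equals $RG$ plus a function of $(T,X)$, so $V(g)\ge p(1-p)\E G^2$. Let $\alpha$ be the score of the log hazard perturbation $X_k$. For a target, $\alpha_k=Z+O(q)$ at finite times, and for a sentinel $\alpha_k=0$.

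Put $\sigma=Zd/b$. Define $s=\sigma$ when all members fail, $s=(\alpha_k-\rho\sigma)/(1-\rho)$ when only target $k$ fails, and $s=0$ when only a sentinel fails. On $\{B=\emptyset\}$, give $s$ the value, of order $q$, that centers it given $X$. Then $\E(s\mid T_k,X)=\alpha_k$ for $k\le d$, and
\[
\E s^2/q\to\{\rho d^2+(1-\rho)d\}/b^2=d/b .
\]
Since $1=J(g,\alpha)^2=p^2\{\E(Gs)\}^2\le p^2\,\E G^2\,\E s^2$, we obtain $\VG\ge(1-p)/(p\,\E s^2)$. Hence $\liminf J_0\VG\ge b$, and $\VG/\VW\to1$.

Finally, let $K=3$ and $\rho>1/4$. Mix the preceding clusters with a second type that has the same law of $T$, covariates $(Z,Z,Z)$, and all members followed to $\tau$. Choose the mixing probability so that the second type contributes the fraction $t=(4\rho-1)/(12\rho)$ of $J_0=\E\sum_kX_k^2\Delta_k$. Then $J_0\VW\to1+2\rho t=(5+4\rho)/6$.

Use $\varphi/(1-\rho)$ on the first type and $\Gamma/(1+2\rho)$ on the second. By symmetry, the covariance of this function with $\Pi s$ is a constant multiple of $\dot\theta(\alpha)$. Both the absolute value of that constant and the variance of the function, divided by $J_0$, tend to
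\[
i=\frac{1-t}{1-\rho}+\frac t{1+2\rho}=\frac{5+4\rho}{4(1-\rho)(1+2\rho)} .
\]
Therefore $\limsup V_*/\VW\le6/\{i(5+4\rho)\}=e_3(\rho)$, and Theorem~\ref{th1} gives the reverse inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
By Lemma~\ref{lem:mom}, $\{1-\rho-o(1)\}J\le V\le\{\kappa+o(1)\}J$ uniformly on $\cH$, and hence on its completion. An estimator of GEE type has $J(g,h)=J(h)$. Part (1) follows from \eqref{kant} with inner product $J$, $Q=V$, $x=g$ and $y=h$.

For part (2) we may assume $Kq<1$. Lemma~\ref{lem:lift} with $\sigma=0$ and \eqref{empty} give $I\le J/\{(1-\rho)(1-Kq)\}$, so $V_*\ge(1-\rho)(1-Kq)J(h)$. Lemma~\ref{lem:mom} gives $V(g)\le\kappa J(g)/(1-q)^2$. Divide the two bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th3}}]
We may assume $q\le1/(2K+8)$. The constants in the $O$ terms depend only on $K$ and $\pi$. Put $V^\pi=\E(S^2/\pi_{|A|})$, and let $I^\pi$ be the infimum of \eqref{infopi} over $\cL(\alpha)$. As in Theorem~\ref{th1}, it suffices to bound $I^\pi V^\pi/J^2$ as $\alpha\to h$.

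(1) Here $I^\pi\le I$, and Lemma~\ref{lem:mom} gives $V^\pi=V+(\pi_0^{-1}-1)\E[\zeta^2;A=\emptyset]\le V+O(q)J$. Also $I\le2J/(1-\rho)\le4J/e_K(\rho)$. With \eqref{core}, we get $I^\pi V^\pi\le\{1+O(q)\}J^2/e_K(\rho)$.

For sharpness, weight the functions used in the proof of Theorem~\ref{th2} by inverse sampling probabilities. Their covariances with the scores are unchanged. They are $O(q)$ on $\{A=\emptyset\}$ for fixed $\rho$, so their variances change by $O(q^2)$, and the limits are the same.

(2) By Lemma~\ref{lem:mom} and the inequality $\alpha(A)^2\le|A|\sum_{k\in A}\alpha_k^2$,
\[
V^\pi\le\E\{\alpha(A)^2/\pi_{|A|}\}+O(q)N\le\{N+(w-1)N_2\}/\pi_1+O(q)N\le\{(1-\rho+\rho w)/\pi_1+O(q)\}J .
\]
Take $\sigma=0$ in Lemma~\ref{lem:lift}. Then $s=0$ on $\{|A|\ge2\}$ and $I_+(s)\le J/(1-\rho)$. By \eqref{infopi} and \eqref{empty},
\[
I^\pi\le\{\pi_1+O(q)\}\frac J{1-\rho}+\frac{(\E[s;|A|=1])^2}{\Pr(|A|=1)} .
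\]
Let $\Lambda_k$ be the marginal cumulative hazard evaluated at $Y_k$, and $M_k=\Delta_k-\Lambda_k$. Then
\[
\E[s;|A|=1]=\sum_k\E(S_k\Delta_k)=\sum_k\E(S_kM_k)+\sum_k\E(S_k\Lambda_k).
\]
The first sum on the right tends to zero as $\alpha\to h$, by the orthogonality assumption. Since $\Lambda_k\le\eta$ and $\E\Lambda_k=\E\Delta_k$, the square of the second is at most $\eta J\,\E|A|$. By C3, $\Pr(|A|=1)\ge(1-\rho)\E|A|$. Hence $\limsup_{\alpha\to h}I^\pi\le\{\pi_1+O(q)\}J(h)/(1-\rho)$, and the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th4}}]
(1) Take $\alpha$ as in C4, close to $h$. The ratio of interest is invariant to scale, so we may assume $|\alpha_k|\le1$ and $J\ge q/(2c_0)$. Let $U_k$ be the probability transform of the original $k$th failure time given $X$, and let $u_k=\Pr(k\in B\mid X)\le q$.

Along the path, let $\Psi_{k,\delta}$ be the distribution function of $U_k$ on $[0,u_k]$. With the copula fixed, the law of $O$ does not depend on how $\Psi_{k,\delta}$ is continued beyond $u_k$. Continue it linearly so that it meets the identity at $2u_k$, and let it equal the identity thereafter. Then $\Psi_{k,\delta}'=1+\delta\tilde\alpha_k+o(\delta)$ uniformly. Here $\tilde\alpha_k$ is $\alpha_k$ on $[0,u_k]$, expressed on the uniform scale, it vanishes beyond $2u_k$, and $|\tilde\alpha_k|\le1$.

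The density of $U$ given $X$ is $\mathsf c\{\Psi_\delta(v)\}\prod_k\Psi'_{k,\delta}(v_k)$. We have $|\Psi_{k,\delta}(v_k)-v_k|=O(\delta)v_k\one\{v_k\le2q\}$. By C5, the functions $v_k\one\{v_k\le2q\}\partial_k\mathsf c^{1/2}(v)$ are square integrable for small $q$. Integrate the gradient of $\mathsf c^{1/2}$ along the segment from $v$ to $\Psi_\delta(v)$. The intermediate maps and their Jacobians tend uniformly to those of the identity, so composition with them converges strongly to the identity on $L^2$. The path is therefore differentiable in quadratic mean, with score $s=s_1+s_2$, where
\[
s_1=\sum_k\tilde\alpha_k(U_k),\qquad s_2=\sum_k\partial_k\log\mathsf c(U)\int_0^{U_k}\tilde\alpha_k(v)\,dv .
\]
The integral is bounded in absolute value by $U_k\one\{U_k\le2q\}$, so $\E s_2^2=o(q)$ by C5.

By tail independence, the event that at least two of the $U_k$ are at most $2q$ has probability $o(q)$. Off this event, $A\ne\emptyset$ implies that $A=\{k\}$ and $s_1=\alpha_k$ for some $k$. Since $N\le Kq$, we get $\E[s^2;A\ne\emptyset]\le N+o(q)$ and $W\le N+o(q)$. Now \eqref{empty} and the first part of Lemma~\ref{lem:mom}, which do not use C3, give
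\[
\E(\Pi s)^2\le J+o(q),\qquad V\le J+o(q),
\]
uniformly in $\alpha$. The submodel keeps the copula and the law of $(X,C)$ fixed, and its variance bound is $J(h,\alpha)^2/\E(\Pi s)^2$. Letting $\alpha\to h$ and using $J\ge q/(2c_0)$ proves part (1).

(2) Relabel the pair as $(1,2)$. Take $\beta=0$, $\Lambda(t)=e^t$ and $C_k=\tau$, with failure probability $q$. Let the covariates be $(Z,ZZ',0,\dots,0)$ for independent random signs $Z$ and $Z'$. Conditions C1, C2 and C4 hold. In the notation of the proof of Theorem~\ref{th2}, $J_0=2q$ and $\E(\Gamma^2\mid Z')/J_0\to1+Z'\chi$. Hence $J_0\VW\to1$. By symmetry, $\pm(1-Z'\chi)\Gamma/J_0$ is an influence function of GEE type. Its variance, multiplied by $J_0$, tends to $\E\{(1-Z'\chi)^2(1+Z'\chi)\}=1-\chi^2$.
\end{proof}

\end{document}
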